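\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ml}{\mathcal{M}_{\le R}}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal Convergence of Low-Rank Federated Learning with
Over-the-Air Aggregation: Compression Costs a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
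A rank constraint on the model reduces both the inference cost and the
uplink load in federated learning (FL). However, the existing
convergence theorem for rank-constrained FL with over-the-air (OTA)
aggregation concerns only the Karush--Kuhn--Tucker (KKT) conditions on
the fixed-rank manifold, which say little when a singular value of the
model approaches zero. In this paper, we propose an OTA algorithm with
a stronger guarantee: almost surely, all its accumulation points are
fixed points of exact projected gradient descent. When each round
carries a fraction $\omega$ of a weight matrix, it reaches accuracy
$\epsilon$ in
$\mathcal{O}(L\Delta\epsilon^{-4}[v_s+(v_c+\epsilon^2)\ln(e/\omega)])$
rounds. Here $L$ is the smoothness constant, $\Delta$ is the initial
loss gap, and $v_s$ and $v_c$ are the sampling and channel variances
after aggregation. No lower bound on singular values, spectral gap or
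bound on the iterates is needed, and Rayleigh fading is allowed. We also
prove a lower bound for all adaptive protocols with non-expansive linear
precoders. For large square models of rank at least two, channel
inversion and $\epsilon^2\le v_c$, it matches the upper bound up to a
constant at every compression ratio, including the logarithm.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} learning models are expensive to store, evaluate
and transmit on wireless devices. Restricting an $M\times N$ weight
matrix to rank $R$ lowers all three costs from order $MN$ to order
$R(M+N)$. In federated learning (FL) \cite{mcmahan}, over-the-air (OTA)
aggregation \cite{sery} gives a further saving, since all devices use the
same radio resource. It is therefore natural to ask how fast a low-rank
model can be trained when only a noisy superposition of about $R(M+N)$
symbols reaches the server in each round.

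Xue and Lau \cite{xue} proposed the FedRLR algorithm for this problem.
Their Theorem~1 states that, for smooth losses with bounded stochastic
gradients, it converges in expectation to a Karush--Kuhn--Tucker (KKT)
point on the manifold of rank-$R$ matrices. This manifold is not closed,
and its curvature is unbounded. As we explain in
Section~\ref{sec:limit}, a KKT point need not exist, and KKT points can
converge to a model that admits a feasible descent direction.

Related methods fall into three groups. The first is FL on manifolds.
The rates in \cite{zhang,huang} rely on compactness of the manifold or of
a set containing the iterates. Federated dynamical low-rank training
\cite{fedlrt} avoids this requirement, but its analysis uses exact
gradients and noiseless links, and leaves an error floor caused by rank
truncation. The second group is optimization over matrices of bounded
rank. The failure of stationarity at a rank drop is studied in
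\cite{levin}, and deterministic methods that avoid it include
\cite{levin,olikier,yanglai}. Stochastic proximal gradient methods have
sample complexity $\mathcal{O}(\epsilon^{-4})$ under non-convex
constraints \cite{xu}. These methods are centralized and have access to
the whole gradient. The third group compresses gradients to low rank
\cite{powersgd}, also over noisy channels \cite{laser,guo}, but trains an
unconstrained model. To our knowledge, none of these works determines the
number of rounds needed under a rank constraint and a noisy, band-limited
uplink.

In this work, we keep the system of \cite{xue}, change the algorithm, and
prove a stronger convergence theorem together with a converse. The
contributions are as follows.
\begin{itemize}
\item {\bf Stronger Stationarity under Weaker Assumptions:} We obtain
almost sure and mean-square convergence of a continuous stationarity
measure that dominates the KKT residual and remains meaningful at
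rank-deficient models. Only the average loss has to be smooth. Under
channel inversion, neither the gradients nor their differences across
devices have to be bounded.
\item {\bf Convergence Rate at Every Compression Ratio:} The sampling
term in our bound is that of centralized, unconstrained stochastic
gradient descent, with linear speedup in the number of devices. Sending
whole gradients through a channel of relative width $\omega$ would
multiply the channel term by $1/\omega$. Our algorithm multiplies it by
$\mathcal{O}(\ln(e/\omega))$.
\item {\bf Matching Lower Bound:} We show that linear OTA protocols must
pay both terms, including the logarithm. The KKT residual alone can be
made small without the logarithm, so the two notions of stationarity
have provably different complexities.
\end{itemize}
Section~\ref{sec:sys} describes the system, and Section~\ref{sec:prob}
defines the problem and the stationarity measure. The algorithm is given
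in Section~\ref{sec:alg} and the two main theorems in
Section~\ref{sec:conv}. Section~\ref{sec:con} concludes, and the
appendices contain the proofs.

\emph{Notations}: The transpose and conjugate transpose are $(\cdot)^T$
and $(\cdot)^H$, and $[n]=\{1,\dots,n\}$. An unmarked norm is the
Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the operator norm.
Singular values $\sigma_i(\bm A)$ are in decreasing order and padded with
zeros. We use the unitarily invariant norms
$\|\bm A\|_{(r)}=(\sum_{i\le r}\sigma_i(\bm A)^2)^{1/2}$, which satisfy
$|\langle\bm A,\bm D\rangle|\le\|\bm A\|_{(r)}\|\bm D\|$ when $\bm D$ has
rank at most $r$. The sets $\mathcal M_R$ and $\Ml$ consist of the real
$M\times N$ matrices of rank exactly $R$ and at most $R$, where $M\ge N$
without loss of generality. The Riemannian gradient on $\mathcal M_R$ is
$\grad$, and $\mathrm{SVD}_R(\cdot)$ is a best approximation of rank at
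most $R$.

\section{System Model}\label{sec:sys}
\subsection{Federated Learning Model}
A server and $K$ devices minimize $F=\frac1K\sum_{k}F_k$, where $F_k$ is
the empirical or expected loss of device $k$. The local data
distributions may differ. In one \emph{round}, the server makes an
error-free broadcast, each device evaluates at most $D_m$ sample
gradients, and the devices make one simultaneous uplink transmission.

\subsection{Communication Model}
A round has $wM$ uplink channel uses, where the integer $w\in[R,N]$ is
the \emph{width}. The compression ratio is $\omega=w/N$. The choice $w=R$
fits within the $R(M+N)$ channel uses of FedRLR. If device $k$ sends
$\bm S_k$ with transmit coefficient $p_k$, the server receives
\begin{equation}
\bm Y=\sum_{k=1}^Kh_kp_k\bm S_k+\bm Z .
\end{equation}
The coefficients $h_k\sim\mathcal{CN}(0,1)$ and the
$\mathcal{CN}(0,\sigma_z^2)$ entries of $\bm Z$, with $\sigma_z>0$, are
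independent and are drawn afresh in every round. Device $k$ knows $h_k$.

We write $p_k=\sqrt\gamma\,a_k/h_k$, where $\gamma>0$ and the effective
gain $a_k$ is a function of $h_k$. A power policy is \emph{unbiased} if
$\E a_k=1$ and $\nu^2=\E|a_k-1|^2<\infty$. We call it \emph{circular} if,
in addition, the law of $a_k-1$ is invariant under rotations of
$\mathbb C$. Channel inversion (CI), $a_k=1$, is circular with $\nu=0$.
The normalized phase-alignment policy of \cite{sery},
$a_k=|h_k|/\E|h_k|$, is unbiased. CI has infinite mean power under
Rayleigh fading, but circular policies of bounded power exist.

\begin{prop}[Circular Policy of Bounded Power]\label{prop:power}
For every $\nu\in(0,1]$, there is a circular policy of variance $\nu^2$
with $|p_k|^2\le4\pi\gamma/\nu^2$ and
$\E|p_k|^2\le\gamma(4\pi+\ln\nu^{-2})$.
\end{prop}
\begin{proof}
The variable $u=1-e^{-|h_k|^2}$ is uniform on $[0,1]$, and
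$u\le|h_k|^2$. Set $a_k=1$ if $u\ge\nu^2$, and
$a_k=1-e^{2\pi\mathrm iu/\nu^2}$ otherwise. Then $a_k-1$ is uniform on
the unit circle with probability $\nu^2$ and is zero otherwise. For
$u\ge\nu^2$ we have $|p_k|^2\le\gamma/u$. For $u<\nu^2$ we have
$|a_k|\le\min\{2,2\pi u/\nu^2\}$, so $|a_k|^2\le4\pi u/\nu^2$ and
$|p_k|^2\le4\pi\gamma/\nu^2$. Integration over $u$ bounds the mean.
\end{proof}

\subsection{Limitations of the KKT Guarantee}\label{sec:limit}
The problem in \cite{xue} has a copy $\Th_k\in\mathcal M_R$ for each
device and the constraints $\Th_k=\Th_0$. Its KKT points are exactly the
common models $\Th\in\mathcal M_R$ with $\grad F(\Th)=\bm0$. Necessity
follows by summing the stationarity equations. For sufficiency, take the
multipliers $(\nabla F-\nabla F_k)/K$, which leave the residual
$\grad F/K$ at each device and zero at the server. We therefore call
$\|\grad F\|$ the KKT residual.

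Two bounded losses with bounded, Lipschitz gradients show the limits of
this notion. For $F(\Th)=\|\Th\|^2/(1+\|\Th\|^2)$ there is no KKT point,
so \cite[Theorem 1]{xue} can only be read as a statement about residuals.
For $F(\Th)=\sin\Theta_{22}$ and $R=1$, every $t\bm e_1\bm e_1^T$ with
$t>0$ is a KKT point, yet the limit $\bm0$ has the feasible descent
direction $-\bm e_2\bm e_2^T$. The second example also contradicts
\cite[Lemma 1]{xue}, which would give
$F(t\bm e_2\bm e_2^T)-F(t\bm e_1\bm e_1^T)=\mathcal O(t^2)$. Our proofs
use none of the lemmas of \cite{xue}.

\section{Problem Formulation}\label{sec:prob}
We optimize over the closure of the manifold,
\begin{equation}
\mathscr P:\quad\min_{\Th\in\Ml}F(\Th),
\end{equation}
which does not change the infimum. For $\Th\in\Ml$, a matrix $\bm G$ and
$\beta>0$, let
\begin{equation}\label{eq:Gamma}
\Gamma_\beta(\bm G)=\max_{\Th+\bm D\in\Ml}
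\Big\{-\langle\bm G,\bm D\rangle-\frac\beta2\|\bm D\|^2\Big\}
=\frac{\|\bm G\|^2}{2\beta}
-\frac\beta2\,\mathrm{dist}^2\Big(\Th-\frac{\bm G}\beta,\Ml\Big)\ge0 .
\end{equation}

\begin{defn}[Stationarity Measure]
Let $s_\lambda(\Th)=\sqrt{2\lambda\Gamma_\lambda(\nabla F(\Th))}$. A
point $\Th\in\Ml$ is \emph{$\lambda$-stationary} if $s_\lambda(\Th)=0$.
\end{defn}
Thus $\Th$ is $\lambda$-stationary if and only if it is a projection of
$\Th-\nabla F(\Th)/\lambda$ onto $\Ml$. This notion was used for sparsity
constraints in \cite{beck}, and $\Gamma_\lambda(\nabla F)$ is the gap
between $F$ and its forward--backward envelope \cite{fbe}. By
\eqref{eq:Gamma}, $s_\lambda$ is continuous when $\nabla F$ is, and it
equals $\|\nabla F\|$ when $R=N$.

Write $\Th=\bm U\bm\Sigma\bm V^T$, where $\bm U$ and $\bm V$ have $R$
orthonormal columns and zero singular values are allowed. Put
\[
\bm G_\perp=(\bm I-\bm U\bm U^T)\bm G(\bm I-\bm V\bm V^T),\qquad
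\bm G_\parallel=\bm G-\bm G_\perp,\qquad
t_r=\sum_{i=R-r+1}^R\sigma_i(\Th)^2 .
\]
On $\mathcal M_R$ we have $\grad F=(\nabla F)_\parallel$.

\begin{lemma}[Properties of the Measure]\label{lem:gap}
For all $\beta,\mu,\lambda>0$ and all real $\bm G,\bm E$:
\begin{enumerate}
\item $\Gamma_{\beta+\mu}(\bm G+\bm E)\le
\Gamma_\beta(\bm G)+\|\bm E\|_{(2R)}^2/(2\mu)$.
\item $\|\bm G_\parallel\|^2\le\|\bm G\bm V\|^2+\|\bm G^T\bm U\|^2
\le4\beta\Gamma_\beta(\bm G)$.
\item If $\bm G=\bm G_\perp$, then $2\beta\Gamma_\beta(\bm G)=
\max_{0\le r\le R}\{\|\bm G\|_{(r)}^2-\beta^2t_r\}$.
\item $s_\lambda(\Th)=0$ if and only if $(\nabla F(\Th))_\parallel=\bm0$
and $\|\nabla F(\Th)\|_{op}\le\lambda\sigma_R(\Th)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:gap}.
\end{proof}

In particular, $\|\grad F\|^2\le2s_\lambda^2$ on $\mathcal M_R$. A
$\lambda$-stationary point of rank $R$ is a KKT point, and one of smaller
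rank has $\nabla F=\bm0$. The condition is much more selective than the
KKT conditions. For example, let $F(\Th)=\frac12\|\Th-\Th^*\|^2$, where
$\Th^*$ has $N$ distinct positive singular values. Keeping any $R$ of its
singular triplets gives a KKT point. Such a point is $\lambda$-stationary
only if no discarded singular value exceeds $\lambda$ times a retained
one.

\section{Subspace Search and Projection with OTA Aggregation}
\label{sec:alg}
\subsection{OTA Matrix Products}
All devices keep the same model and multiply their local matrices by a
common probe, as in \cite{powersgd}. The superposition then has no cross
terms. Suppose that device $k$ holds a real matrix $\bm A_k$ of size
$M\times N$ or $N\times M$, and let $\bm A=\frac1K\sum_k\bm A_k$. The
server broadcasts a real or complex matrix $\bm X$ with at most $w$
orthonormal columns. The devices send $\bm A_k\bm X$ in $m$ consecutive
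rounds. Averaging the received signals and dividing by $K\sqrt\gamma$
gives
\begin{equation}
\Agg(\bm A,\bm X)=\bm A\bm X+\bm E,\qquad
\bm E=\frac1K\sum_k(\bar a_k-1)\bm A_k\bm X+\bar{\bm Z}.
\end{equation}
Here $\bar a_k$ is the average of $m$ gains, and $\bar{\bm Z}$ has
independent $\mathcal{CN}(0,\tau^2/m)$ entries, where
$\tau^2=\sigma_z^2/(\gamma K^2)$. The standard bound
$\E\|\bar{\bm Z}\|_{op}^2=\mathcal O(M\tau^2/m)$
\cite[Section 4.4]{vershynin} and the independence of the gains give,
conditionally on the $\bm A_k$ and $\bm X$,
\begin{equation}\label{eq:noise}
\E\|\bm E\|_{(2R)}^2\le\frac{\mathcal O(1)}m
\Big(RM\tau^2+\frac{\nu^2}{K^2}\sum_k\|\bm A_k\|^2\Big).
\end{equation}
Under a circular policy, $e^{\mathrm i\varphi}\bm E$ has the same
conditional law as $\bm E$ for every real $\varphi$.

\subsection{Overall Implementation}
Fix $\delta\in(0,\frac12]$ and set
\begin{equation}\label{eq:par}
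\lambda=(1+\delta)L,\qquad\mu=\delta L/5,\qquad\lambda_i=L+i\mu,\qquad
\ell=2+\ln(1/\omega),\qquad q=\lceil7\ell/\delta\rceil,
\end{equation}
where $L$ is the smoothness constant of Assumption~\ref{ass} below.
Algorithm~\ref{alg} runs in epochs. Step~2 finds the directions along
which the current row space should turn. Step~3 searches for new
components that could replace the weakest components of the model.
Steps~4 and~5 take a projected gradient step in the resulting subspace.

\begin{algorithm}[ht]
\caption{Federated Subspace Search and Projection with OTA Aggregation}
\label{alg}
\DontPrintSemicolon
\KwData{$\Th^{(0)}\in\Ml$, number of epochs $J$, positive integers $b,m$.}
\KwResult{$\hat\Th$, drawn uniformly from
$\Th^{(0)},\dots,\Th^{(J-1)}$.}
\For{$j=0,\dots,J-1$}{
1. The server broadcasts the factors of
$\Th=\Th^{(j)}=\bm U\bm\Sigma\bm V^T$. During $b$ rounds, device $k$
averages $bD_m$ sample gradients at $\Th$ to form $\bm G_k$, and sets
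$\bm A_k=(\bm G_k)_\perp$. Let $\bm G$ and $\bm A$ denote the averages
over $k$.\;
2. The server obtains $\bm B=\re\Agg(\bm G^T,\bm U)$.\;
3. It draws $\bm X_0\in\mathbb C^{N\times w}$ uniformly among matrices
with orthonormal columns. For $i=0,\dots,q-1$, it obtains
$\bm Y_i=\Agg(\bm A,\bm X_i)$ if $i$ is even and
$\bm Y_i=\Agg(\bm A^T,\bm X_i)$ if $i$ is odd, and computes a thin QR
factorization $\bm Y_i=\bm X_{i+1}\bm T_i$. It draws $\iota$ uniformly
from $\{0,\dots,q-1\}$ and lets $\bm X$ be the one of
$\bm X_\iota,\bm X_{\iota+1}$ with even index.\;
4. It computes a real orthonormal basis $\bm W$ of the column space of
$[\bm V,\bm B,\re\bm X,\im\bm X]$, and obtains
$\bm Y=\re\Agg(\bm G,\bm W)$ in at most four blocks of at most $w$
columns.\;
5. It sets $\Th^{(j+1)}=\mathrm{SVD}_R(\Th\bm W-\bm Y/\lambda_1)\bm W^T$.\;
}
\end{algorithm}

Enlarging a basis and then truncating comes from dynamical low-rank
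approximation \cite{ceruti,fedlrt}. Step~3 is the noisy power method
\cite{hardt}, run over $\mathbb C$. The fact that a block of width $w$
needs $\mathcal O(\ln(eN/w))$ noiseless iterations is known from
\cite{gu}.

An epoch takes at most $b+(q+5)m$ rounds. Each product costs a device
$\mathcal O(MNw)$ operations. Each factorization costs the server
$\mathcal O(Mw^2)$ operations, and each broadcast has $\mathcal O(Mw)$
entries.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Upper Bound}
\begin{assum}\label{ass}\quad
\begin{enumerate}
\item (Smooth Average Loss) $F$ is continuously differentiable,
$F(\Th^{(0)})-\inf_{\Ml}F\le\Delta$, and for all $\Th,\Th'\in\Ml$,
\[
F(\Th')\le F(\Th)+\langle\nabla F(\Th),\Th'-\Th\rangle
+\tfrac L2\|\Th'-\Th\|^2 .
\]
\item (Sampling) Given the query point, the sample gradients are
independent. Those of device $k$ have mean $\nabla F_k$ and variance at
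most $\sigma_g^2$.
\item (Second Moment, Only if $\nu>0$) A local gradient averaged over
$D_m$ samples has second moment at most $B_1^2$.
\end{enumerate}
\end{assum}
The smoothness condition of \cite{xue}, which is two-sided and holds for
each $F_k$ on $\mathcal M_R$, implies the inequality in 1) by continuity.
The uniform gradient bound of \cite{xue} implies 3). Define
\begin{equation}
v_s=\frac{\sigma_g^2}{KD_m},\qquad
v_c=\frac{RM\sigma_z^2}{\gamma K^2}+\frac{\nu^2B_1^2}K ,
\end{equation}
where the last term is absent under CI. From now on, $C$ denotes positive
constants that depend only on $\delta$.

We first control Step~3. The proof follows the logarithm of a volume. A
logarithmic overlap potential for a single vector appears in \cite{ene}.
In our setting, circular symmetry ensures that fading and noise cannot
decrease the expected log-volume of a product.

\begin{lemma}[Accuracy of the Subspace Search]\label{lem:search}
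Use a circular policy and condition on $\bm A_1,\dots,\bm A_K$. Let
$\bm E_i$ be the aggregation error in $\bm Y_i$. For every $r\le R$,
\[
\|\bm A\|_{(r)}^2\le e^{\ell/q}\,\E\|\bm Y_\iota\|_{(r)}^2
\qquad\text{and}\qquad
\|\bm Y_\iota\|_{(r)}\le\|\bm A\bm X\|_{(r)}+\|\bm E_\iota\|_{(r)} .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:search}.
\end{proof}

\begin{lemma}[Descent in One Epoch]\label{lem:descent}
Let Assumption~\ref{ass} hold. Put $v=v_s/b+v_c/m$ and
$d_j=\E[F(\Th^{(j)})-F(\Th^{(j+1)})]$. Under a circular policy,
\begin{equation}\label{eq:descent}
\E s_\lambda(\Th^{(j)})^2\le C(Ld_j+Cv).
\end{equation}
Under any unbiased policy, the same bound holds for
$\E\|(\nabla F(\Th^{(j)}))_\parallel\|^2$, even if Step~3 and the matrix
$\bm X$ are omitted.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:descent}.
\end{proof}

\begin{theorem}[Convergence to $\lambda$-Stationary Points]\label{thm:up}
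Let Assumption~\ref{ass} hold and use a circular policy. Almost surely,
$\Th^{(j)}\in\mathcal M_R$ for all $j\ge1$. Moreover:
\begin{enumerate}
\item The output satisfies
$\E s_\lambda(\hat\Th)^2\le C(L\Delta/J+v_s/b+v_c/m)$. For
$0<\epsilon^2\le L\Delta$, suitable $J,b,m$ give
$\E s_\lambda(\hat\Th)^2\le\epsilon^2$ within
\begin{equation}\label{eq:up}
T\le C\,\frac{L\Delta}{\epsilon^2}
\Big(\ell+\frac{v_s+\ell\,v_c}{\epsilon^2}\Big)
\end{equation}
rounds.
\item If the algorithm runs indefinitely with $b=m=(j+1)^2$ in epoch $j$,
then $s_\lambda(\Th^{(j)})\to0$ almost surely and in mean square. Almost
surely, every accumulation point is $\lambda$-stationary, whatever its
rank.
\item If $\Th^{(0)}\in\mathcal M_R$ and Step~3 is omitted, then under any
unbiased policy, statement 1) holds with $\|\grad F\|$ in place of
$s_\lambda$ and with $1$ in place of $\ell$. With the schedule in 2),
$\grad F(\Th^{(j)})\to\bm0$ almost surely and in mean square.
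\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:up}.
\end{proof}

\begin{remark}[Fixed Transmit Power]
Take $w=R$ and the policy of Proposition~\ref{prop:power}. A mean power
of at most $P$ per channel use is ensured by
$\gamma=PRM/((4\pi+\ln\nu^{-2})B_1^2)$. With $\nu^2=1/K$ and
$\mathrm{SNR}=P/\sigma_z^2$, this gives
$v_c=B_1^2K^{-2}(1+(4\pi+\ln K)/\mathrm{SNR})$. The model size then
enters \eqref{eq:up} only through $\ell=2+\ln(N/R)$.
\end{remark}

\subsection{Lower Bound}
\begin{defn}[Linear OTA Protocol]
In each round, the server uses the past received signals and a private
random seed to choose a query $\Th\in\RR^{M\times N}$ and a real-linear
precoder $\mathcal Q:\RR^{M\times N}\to\mathbb C^{wM}$ with
$\|\mathcal Q\|_{op}\le1$. Device $k$ sends $\mathcal Q(\bm G_k)$, where
$\bm G_k$ is an average, specified by the server, of sample gradients
that the device has evaluated at $\Th$. After $T$ rounds, the server
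outputs $\hat\Th\in\Ml$.
\end{defn}
The norm condition says that the signal energy before power control never
exceeds $\|\bm G_k\|^2$. Queries may have any rank and norm, and the
computation at the server is unrestricted. Algorithm~\ref{alg} is such a
protocol.

Our hard instance is a randomly rotated chain, following
\cite{carmon,arjevani}. Each link can be passed only after a hidden
low-rank matrix has been found. Kacham and Woodruff \cite{kacham} showed
that finding one such matrix requires a nearly logarithmic number of
adaptive rounds, by bounding the growth of information from round to
round, and we use the same principle. The next lemma forces a protocol to
solve $n$ such problems in succession while the rank stays at most $R$.

Let $M=N$ and $R\ge2$, and write $\Th=[\bm y,\bm X]$, where $\bm y$ is
the first column. Let $\bm u_1,\dots,\bm u_n\in\RR^N$ be orthonormal, and
let $\La_1,\dots,\La_n\in\RR^{N\times(N-1)}$ have rank at most $R-1$. On
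any Euclidean space, let $\rho(\bm v)=\bm v/\sqrt{1+\|\bm v\|^2}$. Define
\begin{equation}
x_j=\langle\bm u_j,\bm y\rangle-\varsigma\sqrt{1+\|\bm y\|^2},\qquad
z_j=\langle\La_j,\rho(\bm X)\rangle,\qquad
\varsigma=\kappa^5/n,\qquad\theta=\kappa^2/4 .
\end{equation}

\begin{lemma}[Chain of Hidden Low-Rank Matrices]\label{lem:chain}
There are absolute constants $\kappa,c_0\in(0,1)$ and a loss $\Psi$,
built from the $\bm u_j$ and $\La_j$, with the following properties.
\begin{enumerate}
\item Suppose that the Gram matrix of the $\La_j$ is within $1/10$ of
$\bm I$ in operator norm. Then $\nabla\Psi$ is $\frac76$-Lipschitz and
$\Psi(\bm0)-\inf\Psi\le n$. For $1\le\beta\le\frac74$, the measure
$s_\beta$ of $\Psi$ is at least $c_0$ at every $\Th\in\Ml$ with
$x_n\le0$.
\item For each $j\in[n]$ and each $\Th$, there are a matrix
$\bm g_j(\Th)$ and a linear map $\mathcal L_j(\Th)$ of operator norm at
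most one, both determined by $\Th$ and $(\bm u_i,\La_i)_{i<j}$, such that
\begin{equation}\label{eq:hide}
\nabla\Psi(\Th)=\bm g_j(\Th)+\mathcal L_j(\Th)\La_j
\quad\text{whenever }z_j\le\theta\text{ and }x_j,\dots,x_n\le0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:chain}.
\end{proof}

\begin{theorem}[Matching Lower Bound]\label{thm:low}
There is an absolute constant $c>0$ with the following property. Use CI,
and let $R\ge2$, $L<\lambda\le\frac32L$, $\epsilon^2\le cL\Delta$ and
$M=N\ge N_0$, where $N_0$ depends only on $R$, $L\Delta/\epsilon^2$,
$\sigma_g/\epsilon$ and $\lceil\tau/\epsilon\rceil$. For every width
$w\in[R,N]$, a linear OTA protocol that achieves
$\E s_\lambda(\hat\Th)^2\le\epsilon^2$ on all instances of
Assumption~\ref{ass} with $\Th^{(0)}=\bm0$ must have
\begin{equation}\label{eq:low}
T\ge c\,\frac{L\Delta}{\epsilon^2}
\Big(1+\frac{v_s+\ell\,v_c}{\epsilon^2}\Big).
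\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:low}.
\end{proof}

\begin{remark}[Optimal Number of Rounds]
In the setting of Theorem~\ref{thm:low}, fix $\delta$ and let
$\epsilon^2\le v_c$. Then \eqref{eq:up} and \eqref{eq:low} agree, and the
optimal number of rounds is of order
\[
\frac{L\Delta}{\epsilon^4}\left(\frac{\sigma_g^2}{KD_m}
+\frac{RN\sigma_z^2}{\gamma K^2}\,\ln\frac e\omega\right).
\]
If also $v_s\le v_c$, Theorem~\ref{thm:up}-3) shows that a KKT residual
of $\epsilon$ can be reached faster by a factor of order $\ln(e/\omega)$.
\end{remark}

\section{Conclusion}\label{sec:con}
We gave an OTA algorithm for rank-constrained FL whose accumulation
points are $\lambda$-stationary, and we showed that its number of rounds
is optimal among linear OTA protocols. The price of compression is a
factor $\ln(e/\omega)$ on the channel variance, with no loss in the
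sampling term. These results concern Algorithm~\ref{alg}, and we make no
convergence claim for FedRLR. The lower bound does not cover nonlinear
encoders, local training, or precoders that meet the energy constraint
only on average. The optimal complexity also remains open for $R=1$, for
$\epsilon^2>v_c$, and in its dependence on the fading variance $\nu^2$.

\appendices
\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
1) Every feasible $\bm D$ has rank at most $2R$. Hence
$-\langle\bm E,\bm D\rangle-\frac\mu2\|\bm D\|^2\le
\|\bm E\|_{(2R)}^2/(2\mu)$.

2) We have $\|\bm G_\parallel\|^2=\|\bm G\bm V\|^2+\|\bm G^T\bm U\|^2
-\|\bm U^T\bm G\bm V\|^2$. The steps $\bm D=-\bm G\bm V\bm V^T/\beta$ and
$\bm D=-\bm U\bm U^T\bm G/\beta$, which are the retraction-free
directions of \cite{schneider}, are feasible. They give the values
$\|\bm G\bm V\|^2/(2\beta)$ and $\|\bm G^T\bm U\|^2/(2\beta)$.

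3) The matrices $\Th$ and $\bm G$ have orthogonal row spaces and
orthogonal column spaces. By \eqref{eq:Gamma} and the Eckart--Young
theorem,
$2\beta\Gamma_\beta(\bm G)=\|\beta\Th-\bm G\|_{(R)}^2-\beta^2\|\Th\|^2$.
The nonzero singular values of $\beta\Th-\bm G$ are those of $\beta\Th$
together with those of $\bm G$. Selecting $r$ from $\bm G$ and $R-r$ from
$\beta\Th$ gives the formula.

4) If $s_\lambda=0$, then 2) gives $(\nabla F)_\parallel=\bm0$, and 3)
with $r=1$ gives the bound on the operator norm. The converse follows
from 3) and $t_r\ge r\sigma_R(\Th)^2$.

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
The second inequality is the triangle inequality when $\iota$ is even.
When $\iota$ is odd, $\bm X=\bm X_{\iota+1}$, and
\[
\|\bm Y_\iota\|_{(r)}=\|\bm X^H\bm Y_\iota\|_{(r)}
\le\|\bm X^H\bm A^T\bm X_\iota\|_{(r)}+\|\bm E_\iota\|_{(r)}
\le\|\bm A\bm X\|_{(r)}+\|\bm E_\iota\|_{(r)} .
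\]

For the first inequality, it suffices to treat
$1\le r\le\min\{R,\operatorname{rank}\bm A\}$. Fix an SVD of $\bm A$, and
let $\bm\Sigma_r$ contain the $r$ largest singular values. Let $\bm Q_i$
contain the corresponding right singular vectors for even $i$, and the
left ones for odd $i$. The $r\times w$ matrices
$\bm H_i=\bm Q_i^T\bm X_i$ satisfy
\begin{equation}\label{eq:H}
\bm H_{i+1}\bm T_i=\bm\Sigma_r\bm H_i+\bm Q_{i+1}^T\bm E_i .
\end{equation}
Put $\vol(\bm H)=\det(\bm H\bm H^H)$ and $\Phi_i=\E\ln\vol(\bm H_i)$.
Since $\|\bm H_i\|_{op}\le1$, we have $\Phi_i\le0$.

\emph{Initial value.} By unitary invariance, $\vol(\bm H_0)$ has the law
of $\det(\Om_1^H\Om_1)/\det(\Om^H\Om)$, where $\Om$ is a standard complex
Gaussian $N\times r$ matrix and $\Om_1$ consists of its first $w$ rows.
By Gram--Schmidt, these determinants are products of unit-scale Gamma
variables with shapes $w,\dots,w-r+1$ and $N,\dots,N-r+1$, respectively.
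For shape $a\ge1$, the expected logarithm lies in $[\ln a-1,\ln a]$. The
geometric mean of $w,\dots,w-r+1$ is at least $(w!)^{1/w}\ge w/e$.
Therefore $\Phi_0\ge r(\ln w-2-\ln N)=-r\ell$.

\emph{One step.} Suppose that $\Phi_i$ is finite. By the Cauchy--Binet
formula, $\vol(\bm\Sigma_r\bm H_i+\zeta\bm Q_{i+1}^T\bm E_i)$ is a sum of
squared moduli of polynomials in $\zeta\in\mathbb C$. Its logarithm is
therefore subharmonic, so its mean over $|\zeta|=1$ is at least its value
at $\zeta=0$. Given the past, $\zeta\bm E_i$ has the law of $\bm E_i$
when $|\zeta|=1$. Thus \eqref{eq:H} gives
\[
\E\ln\vol(\bm H_{i+1}\bm T_i)\ge\Phi_i+\sum_{l\le r}\ln\sigma_l(\bm A)^2 .
\]
Horn's product inequality \cite{bhatia} gives
$\vol(\bm H_{i+1}\bm T_i)\le\vol(\bm H_{i+1})
\prod_{l\le r}\sigma_l(\bm T_i)^2$, and $\bm T_i$ has the singular values
of $\bm Y_i$. Hence
\begin{equation}\label{eq:step}
\Phi_{i+1}+\sum_{l\le r}\E\ln\sigma_l(\bm Y_i)^2
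\ge\Phi_i+\sum_{l\le r}\ln\sigma_l(\bm A)^2 .
\end{equation}
All these logarithms have integrable positive parts by \eqref{eq:noise}.
The expectations are thus well defined, and \eqref{eq:step} shows
inductively that they are finite.

\emph{Summation.} Let $\bar y_l=\E\ln\sigma_l(\bm Y_\iota)^2$. Averaging
\eqref{eq:step} over $i=0,\dots,q-1$ yields
\[
\sum_{l\le r}\bar y_l\ge\sum_{l\le r}\big(\ln\sigma_l(\bm A)^2-\ell/q\big)
\]
for every $r$ in the range considered. Both sequences are nonincreasing
in $l$, so this is a weak majorization. Weak majorization is preserved by
increasing convex functions \cite[Chapter II]{bhatia}, and hence
$\sum_{l\le r}e^{\bar y_l}\ge e^{-\ell/q}\|\bm A\|_{(r)}^2$. Finally,
$e^{\bar y_l}\le\E\sigma_l(\bm Y_\iota)^2$ by Jensen's inequality.

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
All gradients and all $\Gamma_\beta$ are taken at $\Th=\Th^{(j)}$. Let
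$\bm P=\bm W\bm W^T$, $\hat{\bm G}=\bm Y\bm W^T$ and
$\bm D=\Th^{(j+1)}-\Th$. Assumption~\ref{ass}, the bound \eqref{eq:noise}
and $\|\bm A_k\|\le\|\bm G_k\|$ show that each of
\begin{equation}\label{eq:errors}
\E\|\bm G-\nabla F\|^2,\quad\E\|\bm B-\bm G^T\bm U\|^2,\quad
\E\|\hat{\bm G}-\bm G\bm P\|_{(2R)}^2,\quad\E\|\bm E_\iota\|_{(R)}^2
\end{equation}
is at most $Cv$. For the second quantity, note that $\bm B$ has $R$
columns. For the third, apply the triangle inequality to the four blocks.

\emph{Decrease of the loss.} Since $\Th\bm P=\Th$, the step $\bm D$
attains $\Gamma_{\lambda_1}(\hat{\bm G})$ and satisfies
$\bm D\bm P=\bm D$. Smoothness gives
\begin{align*}
F(\Th^{(j+1)})-F(\Th)
&\le-\Gamma_{\lambda_1}(\hat{\bm G})
+\langle\nabla F\bm P-\hat{\bm G},\bm D\rangle-\tfrac\mu2\|\bm D\|^2\\
&\le-\Gamma_{\lambda_1}(\hat{\bm G})
+\frac{\big(\|\nabla F-\bm G\|+\|\bm G\bm P-\hat{\bm G}\|_{(2R)}\big)^2}
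{2\mu}.
\end{align*}
This holds pathwise, so $\bm P$ may depend on the samples. Together with
the lower bound on $F$, it shows that every $F(\Th^{(j)})$ is integrable.
Lemma~\ref{lem:gap}-1) gives $\Gamma_{\lambda_2}(\bm G\bm P)\le
\Gamma_{\lambda_1}(\hat{\bm G})+\|\bm G\bm P-\hat{\bm G}\|_{(2R)}^2/(2\mu)$.
Consequently,
\begin{equation}\label{eq:g}
0\le g:=L\,\E\Gamma_{\lambda_2}(\bm G\bm P)\le Ld_j+Cv .
\end{equation}

\emph{Tangent part.} Since $\bm P\bm V=\bm V$ and $\bm P\bm B=\bm B$, we
have $\bm G\bm V=\bm G\bm P\bm V$ and
$\|\bm G^T\bm U\|^2\le\|(\bm G\bm P)^T\bm U\|^2+\|\bm G^T\bm U-\bm B\|^2$.
Apply the first inequality of Lemma~\ref{lem:gap}-2) to $\bm G$ and the
second to $\bm G\bm P$. This yields
\begin{equation}\label{eq:tan}
\E\|\bm G_\parallel\|^2\le4\lambda_2\E\Gamma_{\lambda_2}(\bm G\bm P)+Cv
\le C(g+v).
\end{equation}
So far, neither Step~3 nor circularity has been used. Thus
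\eqref{eq:errors}--\eqref{eq:tan} prove the last assertion of the lemma.

\emph{Normal part.} We have $\bm A\bm P=\bm G\bm P-\bm G_\parallel\bm P$.
Lemma~\ref{lem:gap}-1) and \eqref{eq:tan} give
\begin{equation}\label{eq:AP}
L\,\E\Gamma_{\lambda_3}(\bm A\bm P)\le C(g+v).
\end{equation}
Both $\bm A$ and $\bm A\bm P$ satisfy the hypothesis of
Lemma~\ref{lem:gap}-3), because $\bm U^T\bm A=\bm0$ and
$\bm A\bm P\bm V=\bm A\bm V=\bm0$. Let $\varrho=\lambda_4/\lambda_3$.
Then $\ln\varrho\ge\mu/\lambda_4\ge\delta/7\ge\ell/q$.

Let $\E'$ denote expectation given $\Th$, its factors and all $\bm G_k$.
Choose $r$ attaining the maximum in Lemma~\ref{lem:gap}-3) for
$\Gamma_{\lambda_4}(\bm A)$. This $r$ is fixed under $\E'$. Since
$\bm P\bm X=\bm X$, we have
$\|\bm A\bm X\|_{(r)}\le\|\bm A\bm P\|_{(r)}$. Lemma~\ref{lem:search} and
the inequality $(a+e)^2\le\varrho a^2+\frac\varrho{\varrho-1}e^2$ give
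\[
\|\bm A\|_{(r)}^2\le\varrho^2\E'\|\bm A\bm P\|_{(r)}^2
+C\,\E'\|\bm E_\iota\|_{(R)}^2 .
\]
Subtracting $\lambda_4^2t_r=\varrho^2\lambda_3^2t_r$ from both sides, we
obtain
\[
2\lambda_4\Gamma_{\lambda_4}(\bm A)\le
2\varrho^2\lambda_3\,\E'\Gamma_{\lambda_3}(\bm A\bm P)
+C\,\E'\|\bm E_\iota\|_{(R)}^2 .
\]
By \eqref{eq:errors} and \eqref{eq:AP},
$L\,\E\Gamma_{\lambda_4}(\bm A)\le C(g+v)$.

\emph{Combination.} We have $\lambda=\lambda_4+\mu$ and
$\nabla F=\bm A+\bm G_\parallel+(\nabla F-\bm G)$. One more application
of Lemma~\ref{lem:gap}-1) gives $\E s_\lambda(\Th)^2\le C(g+v)$. Now
\eqref{eq:g} implies \eqref{eq:descent}.

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Given everything except the receiver noise of Step~4, the matrix
$\Th\bm W-\bm Y/\lambda_1$ has a density. It has at least $R$ rows and
$R$ columns, so $\Th^{(j+1)}$ has rank $R$ almost surely.

Sum \eqref{eq:descent} over $j<J$ and use $\sum_{j<J}d_j\le\Delta$. This
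gives the first bound in 1). With its constant $C$, choose
\[
J=\lceil3CL\Delta/\epsilon^2\rceil,\qquad
b=1+\lfloor3Cv_s/\epsilon^2\rfloor,\qquad
m=1+\lfloor3Cv_c/\epsilon^2\rfloor .
\]
Then $\E s_\lambda(\hat\Th)^2\le\epsilon^2$, and $T\le J(b+(q+5)m)$ gives
\eqref{eq:up}.

With the schedule in 2), the same summation gives
$\E\sum_{j\ge0}s_\lambda(\Th^{(j)})^2<\infty$. Hence the summands tend to
zero almost surely and in expectation. Since $\Ml$ is closed and
$s_\lambda$ is continuous, every accumulation point is a zero of
$s_\lambda$.

For 3), repeat these arguments with the last assertion of
Lemma~\ref{lem:descent}. An epoch now takes at most $b+3m$ rounds.

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
In this appendix, the constants in $\mathcal O(\cdot)$ are absolute. In
particular, they do not depend on $n$, $N$, $R$ or $\kappa$. We take
$\kappa$ sufficiently small.

\emph{Construction.} Fix a smooth nondecreasing $\psi$ with $\psi=0$ on
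$(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Fix a smooth, nonnegative,
nondecreasing $\phi$ whose derivative has compact support and equals $1$
on $[-1,1]$. Define $\chi$ by $\chi(0)=0$ and
$\chi'(x)=\min\{2\max\{x,0\},4\}$. Then
\begin{equation}\label{eq:elem}
\chi'(x)-x=|x|\quad(x\le2),\qquad|x|+\phi'(x)\ge1\quad(x\in\RR).
\end{equation}
Set $x_0=3$ and $x_{n+1}=0$. For $j\in[n]$, let
\[
\alpha_j=\psi(x_{j-1}-1)\big(1-\psi(x_j-1)\big),\qquad
\xi_j=z_j+\kappa^3\psi(z_j/\theta-1)\phi(x_j).
\]
Define
\begin{gather*}
f(\bm x)=\sum_{j=1}^n\big[\chi(x_j)+\psi(x_{j+1})\phi(x_j)\big],\qquad
H(\bm x,\bm z)=\sqrt2\,\langle\rho(\bm\alpha),\bm\xi\rangle,\\
\Psi(\Th)=\tfrac12\|\bm X\|^2+\tfrac\kappa2\|\bm y\|^2
-\kappa f(\bm x)-\kappa^2H(\bm x,\bm z).
\end{gather*}
The first column records which links have been passed. Link $j$ attracts
$\bm X$ towards $\kappa^2\La_j$, and this pushes $x_j$ away from zero.
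Once $x_j$ exceeds $2$, link $j$ is switched off, which frees the rank
for link $j+1$.

\emph{Smoothness and initial gap.} Under the Gram condition,
$\|\bm z\|\le2$. The first and second derivatives of $\rho$ have norm
$\mathcal O(1)$, and so do those of $\bm y\mapsto\bm x$ and
$\bm X\mapsto\bm z$. Each $\alpha_j$ and $\xi_j$ involves at most two
variables, and each variable occurs in a bounded number of them. Hence,
as multilinear maps between Euclidean spaces, $D\bm\alpha$,
$D^2\bm\alpha$ and $D\bm\xi$ have norm $\mathcal O(1)$, and $D^2\bm\xi$
has norm $\mathcal O(\kappa^3/\theta^2)=\mathcal O(1/\kappa)$. Since
$\psi(z/\theta-1)\le|z|/\theta$, we also have
$\|\bm\xi\|=\mathcal O(1)$. By the chain rule, $\kappa^2H$ has gradient
$\mathcal O(\kappa^2)$ and Hessian $\mathcal O(\kappa)$, both in
$(\bm x,\bm z)$ and in $\Th$.

The partial derivatives of $f$ are $\mathcal O(1)$, and $\nabla f$ is
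$\mathcal O(1)$-Lipschitz. As $n\varsigma\le1$, the gradient
$\sum_j\partial_jf\,(\bm u_j-\varsigma\rho(\bm y))$ of $f$ with respect
to $\bm y$ is also $\mathcal O(1)$-Lipschitz. Thus $\nabla\Psi$ has
Lipschitz constant $1+\mathcal O(\kappa)\le7/6$. Finally,
$\Psi(\bm0)=0$, and $\chi(x_j)\le4|\langle\bm u_j,\bm y\rangle|$ gives
$\Psi\ge-\mathcal O(\kappa n)\ge-n$.

\emph{Lower bound on the measure.} Let $\Th\in\Ml$ have $x_n\le0$. Write
$\nabla_{\bm X}\Psi=\bm X-\bm S$, so that
$\|\bm S\|=\mathcal O(\kappa^2)$, and let
$\Gamma=\Gamma_{7/4}(\nabla\Psi(\Th))$. If $\bm X'$ has rank at most
$R-1$, then $[\bm y-\frac47\nabla_{\bm y}\Psi,\bm X']\in\Ml$. Using this
point in \eqref{eq:Gamma} gives
\begin{align}
\Gamma&\ge\tfrac27\|\nabla_{\bm y}\Psi\|^2+\tfrac18\|\bm X-\bm X'\|^2
-\langle\bm S-\bm X',\bm X-\bm X'\rangle\notag\\
&\ge\tfrac27\|\nabla_{\bm y}\Psi\|^2+\tfrac1{16}\|\bm X-\bm X'\|^2
-4\|\bm S-\bm X'\|^2 .\label{eq:compare}
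\end{align}
Taking $\bm X'=\bm0$ shows that
\begin{equation}\label{eq:big}
\|\nabla_{\bm y}\Psi\|\ge\kappa/2\quad\Longrightarrow\quad
\Gamma\ge\kappa^2/20 .
\end{equation}
We have $\nabla_{\bm y}\Psi=\kappa\bm y-\sum_j\pi_j
(\bm u_j-\varsigma\rho(\bm y))$, where
$\pi_j=\kappa\partial_jf+\kappa^2\partial_{x_j}H=\mathcal O(\kappa)$. The
sum has norm $\mathcal O(\kappa\sqrt n)$. Thus \eqref{eq:big} applies
unless $\|\bm y\|=\mathcal O(\sqrt n)$, which we now assume. By
\eqref{eq:elem}, $\psi'\phi\ge0$ and $n\varsigma=\kappa^5$, every
$j\in[n]$ with $x_j\le2$ satisfies
\begin{equation}\label{eq:force}
-\langle\nabla_{\bm y}\Psi,\bm u_j\rangle\ge
\kappa\big[|x_j|+\psi(x_{j+1})\phi'(x_j)\big]
+\kappa^2\partial_{x_j}H-\mathcal O(\kappa^6).
\end{equation}
If some such $j$ has $\max\{x_j,x_{j+1}\}\ge1$, the bracket is at least
$1$, and \eqref{eq:big} applies again.

Otherwise, let $j$ be the first index with $x_j\le2$. It exists because
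$x_n\le0$. Then $x_i>2$ for $i<j$ and, by induction, $x_i<1$ for
$i\ge j$. In a neighborhood of this point, $\bm\alpha=\bm e_j$ and
$H=\xi_j$. Therefore
\[
\bm S=\kappa^2(\partial_{z_j}\xi_j)\,D\rho(\bm X)\La_j,\qquad
\partial_{z_j}\xi_j=1+\mathcal O(\kappa),\qquad
\|D\rho(\bm X)-\bm I\|_{op}\le\min\{1,\tfrac32\|\bm X\|^2\}.
\]
Take $\bm X'=\kappa^2\La_j$ in \eqref{eq:compare}, and let
$d=\|\bm X-\bm X'\|$.
\begin{itemize}
\item If $d\ge\kappa^2/4$, then $\|\bm X\|=\mathcal O(d)$ and
$\|\bm S-\bm X'\|=\mathcal O(\kappa^3+\kappa^2\|\bm X\|)
=\mathcal O(\kappa d)$. Hence $\Gamma\ge d^2/32\ge\kappa^4/512$.
\item If $d<\kappa^2/4$, then $\|\bm X\|=\mathcal O(\kappa^2)$ and
$\langle\La_j,\bm X\rangle\ge0.6\kappa^2$, so $z_j>2\theta$. It follows
that $\partial_{z_j}\xi_j=1$, $\|\bm S-\bm X'\|=\mathcal O(\kappa^6)$ and
$\partial_{x_j}H=\kappa^3\phi'(x_j)$. By \eqref{eq:force} and
\eqref{eq:elem}, $\|\nabla_{\bm y}\Psi\|\ge\kappa^5/2$. Hence
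$\Gamma\ge\kappa^{10}/20$.
\end{itemize}
In all cases $\Gamma\ge\kappa^{10}/20$. Since $\Gamma_\beta$ is
nonincreasing in $\beta$, statement 1) holds with $c_0=\kappa^5/4$.

\emph{Dependence on the hidden data.} Let $\Psi_j$ be obtained from
$\Psi$ by replacing $x_j,\dots,x_n$ by the constant $0$ and $\xi_j$ by
$z_j$. The functions $\chi$ and $\psi$ vanish together with their first
derivatives on $(-\infty,0]$. Thus $\nabla\Psi=\nabla\Psi_j$ under the
conditions in \eqref{eq:hide}. In $\Psi_j$ we have $\alpha_i=0$ for
$i>j$. Hence $\Psi_j$ is the sum of a function determined by
$(\bm u_i,\La_i)_{i<j}$ and the term
$-\sqrt2\kappa^2\rho(\bm\alpha)_j\langle\La_j,\rho(\bm X)\rangle$, where
$\bm\alpha$ involves only $(\bm u_i)_{i<j}$. The gradient of this term is
linear in $\La_j$, with operator norm $\mathcal O(\kappa^2)\le1$. This
proves 2) without using the Gram condition.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
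\subsection{The Channel Term}
\emph{Scaling.} Put $\eta=2\epsilon/c_0$, $L'=6L/7$ and
$n=\lfloor L'\Delta/\eta^2\rfloor$. For small $c$, we have $n\ge1$, and
$n$ is of order $L\Delta/\epsilon^2$. Give every device exact gradients
of
\[
F(\Th)=\frac{\eta^2}{L'}\Psi(L'\Th/\eta).
\]
Below, $x_j$, $z_j$, $\bm X$, $\bm g_j$ and $\mathcal L_j$ are evaluated
at the rescaled point $L'\Th/\eta$. The measure $s_\lambda$ of $F$ is
$\eta$ times the measure $s_{\lambda/L'}$ of $\Psi$. Under the Gram
condition, Lemma~\ref{lem:chain} therefore shows that $F$ satisfies
Assumption~\ref{ass} and that $s_\lambda\ge2\epsilon$ wherever $x_n\le0$.

\emph{Random instance.} Draw the $\bm u_j$ independently and uniformly
from the unit spheres of $n$ disjoint coordinate blocks of size
$\lfloor N/n\rfloor$. Let $r=R-1$, and let the $\La_j$ be independent
copies of
\[
\La=r^{-1/2}\,\Pi(\Om_1)\Pi(\Om_2)^T .
\]
Here $\Om_1\in\RR^{N\times r}$ and $\Om_2\in\RR^{(N-1)\times r}$ have
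independent $\mathcal N(0,1/N)$ entries, and $\Pi$ is the Euclidean
projection onto the operator-norm unit ball. Since $\Pi$ is
$1$-Lipschitz, $\La$ is a $\sqrt{2/r}$-Lipschitz function of
$\Om=(\Om_1,\Om_2)$. We have $\|\La\|\le1$, and the law of $\La$ is
invariant under left and right orthogonal transformations. Hence
\begin{equation}\label{eq:iso}
\E\langle\La,\bm A\rangle^2\le2\|\bm A\|^2/N^2
\quad\text{for every fixed }\bm A .
\end{equation}
Also, $\|\La\|\to1$ in probability as $N\to\infty$. Thus the Gram
condition holds with probability $1-o(1)$.

\emph{An information inequality.} Talagrand's transportation inequality
\cite{talagrand} states that
$W_2^2(\pi,\pi_0)\le\frac2N\mathrm{KL}(\pi\|\pi_0)$ for
$\pi_0=\mathcal N(\bm0,\bm I/N)$ and every law $\pi$, where $W_2$ is the
quadratic Wasserstein distance. Let an observation have mutual
information $I$ with $\Om$. Applying the inequality to the posterior law,
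we obtain a copy $\La'$ of $\La$ that is independent of the observation
and satisfies $\E\|\La-\La'\|^2\le4I/(rN)$. Let $\mathcal A$ be a
real-linear map determined by the observation, with rank at most $k$ and
operator norm at most one. Then \eqref{eq:iso} gives
\begin{equation}\label{eq:T2}
\E\|\mathcal A\La\|^2\le2\E\|\mathcal A\La'\|^2+2\E\|\La-\La'\|^2
\le\frac{4k}{N^2}+\frac{8I}{rN}.
\end{equation}

\emph{An idealized run.} Extend the protocol by letting it query its
output in every round after round $T$. The idealized run keeps a stage
index $j$, initially $1$. When a query has $z_j>\theta$, the index is
increased by one, at most once per round. The run stops if the index
becomes $n+1$. Otherwise, the query is answered through the channel as if
the gradient were $\eta(\bm g_j+\mathcal L_j\La_j)$, with the updated
$j$. This run does not involve $\La_j$ before stage $j$, or $\bm u_j$
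before stage $j+1$.

\emph{Length of a stage.} Condition on the seed, on the history up to the
start of stage $j$, and on $(\bm u_i,\La_i)_{i<j}$. The Gaussian matrices
defining $\La_j$ still have their prior law. Consider the continuation in
which the stage is never ended. It agrees with the idealized run until
the stage ends. Let $I_t$ be the mutual information between these
matrices and the first $t$ answers of the continuation, and put
$\hat I_t=8I_t/(rN)$.

After subtraction of a known term, the next normalized answer is
$\eta\mathcal Q\mathcal L_j\La_j$ plus independent Gaussian noise of
variance $\tau^2/2$ in each of $2wN$ real coordinates. Its conditional
mutual information is at most its expected divergence from the noise law.
With \eqref{eq:T2}, this gives
\[
I_{t+1}-I_t\le\frac{\eta^2}{\tau^2}\E\|\mathcal Q\mathcal L_j\La_j\|^2
\le\frac{\eta^2}{\tau^2}(8\omega+\hat I_t).
\]
Since $I_0=0$, we obtain $\hat I_t\le8\omega(e^{t/t_0}-1)$, where
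$t_0=rN\tau^2/(8\eta^2)$. Set
\[
t_*=\Big\lfloor t_0\ln\Big(1+\frac{\theta^2}{128\,\omega}\Big)\Big\rfloor,
\qquad\text{so that}\qquad\hat I_{t_*}\le\theta^2/16 .
\]
For fixed $R$ and $\lceil\tau/\epsilon\rceil$, we have
$t_*=\mathcal O(N\ln N)$ uniformly in $w$.

The first $t_*+1$ queries are determined by the first $t_*$ answers.
Apply \eqref{eq:T2} to the orthogonal projection onto the span of their
matrices $\rho(\bm X)$. Over these queries,
\[
\E\max z_j^2\le4(t_*+1)/N^2+\theta^2/16\le\theta^2/8
\]
for large $N$. Call a stage \emph{short} if it is reached and ends after
answering at most $t_*$ queries. By Markov's inequality, each stage is
short with probability at most $1/8$. Hence, with probability at least
$3/4$, fewer than $n/2$ stages are short.

Suppose now that $T\le n(t_*+1)/2$. On the last event, finishing all
stages takes more than $T$ answers. The updated stage index at query
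$T+1$ is therefore at most $n$.

\emph{Comparison with the real run.} Use the same seed and noise in both
runs. A query whose updated stage index is at most $i$ is produced
without using $\bm u_i$. A uniform unit vector in $\RR^d$ has inner
product above $\varsigma$ with a fixed unit vector with probability at
most $e^{-d\varsigma^2/2}$ \cite[Lemma 2.2]{ball}. So the probability
that one of the first $T+1$ queries has $x_i>0$ for some $i$ at or above
its updated stage index is at most
$n(T+1)\exp(-\lfloor N/n\rfloor\varsigma^2/2)=o(1)$.

By construction, $z_j\le\theta$ at every query answered in stage $j$,
except possibly the query at which the index was raised to $j$. That
query is independent of $\La_j$. By \eqref{eq:iso}, an exception occurs
with total probability at most $2n/(N\theta)^2=o(1)$. Outside these two
events, \eqref{eq:hide} shows by induction that the runs coincide through
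query $T+1$, as long as the stage index is at most $n$.

For large $N$, we conclude that with probability at least $1/2$, the Gram
condition holds and the real output has $x_n\le0$. Thus some fixed
instance satisfies the Gram condition and has
$\Pr(s_\lambda(\hat\Th)\ge2\epsilon)\ge1/2$. On it,
$\E s_\lambda(\hat\Th)^2\ge2\epsilon^2$. A successful protocol must
therefore have $T>n(t_*+1)/2$. Finally, use $r\ge R/2$,
$v_c=RN\tau^2$, $\ln(1+1/\omega)\ge\ell/4$, and
$\ln(1+ax)\ge a\ln(1+x)$ for $a\in[0,1]$. For an absolute $c_1>0$, this
gives
\begin{equation}\label{eq:lowc}
T\ge c_1\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\ell\,v_c}{\epsilon^2}\Big).
\end{equation}

\subsection{The Sampling Term}
We use \cite[Theorem 3]{arjevani}. It provides absolute constants
$c_2,c_3>0$ with the following property. For $\epsilon^2\le c_2L\Delta$,
there is a distribution over functions $f$ on $\RR^{d_0}$ with
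$L$-Lipschitz gradient and $f(\bm0)-\inf f\le\Delta$, equipped with
unbiased gradient oracles of variance at most $\sigma_g^2$, on which
every randomized algorithm needs $c_3L\Delta\sigma_g^2/\epsilon^4$
queries to reach $\E\|\nabla f\|\le\epsilon$. The dimension $d_0$ depends
only on $L\Delta/\epsilon^2$ and $\sigma_g/\epsilon$.

For $N\ge d_0$, let $\bm x$ consist of the first $d_0$ entries of the
first column of $\Th$, and let $\bm x'$ consist of all other entries of
$\Th$. Give every device the loss
$F(\Th)=f(\bm x)+\frac L2\|\bm x'\|^2$ with the induced oracle. The
matrix with entries $(\bm x-\nabla f(\bm x)/\lambda,\bm0)$ has rank at
most one, so
\[
\Gamma_\lambda(\nabla F)\ge\frac{\|\nabla f(\bm x)\|^2}{2\lambda}
+\Big(L-\frac\lambda2\Big)\|\bm x'\|^2 .
\]
Hence $s_\lambda(\Th)\ge\|\nabla f(\bm x)\|$. A randomized algorithm can
simulate the protocol and the channel, and then query the output, with at
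most $KD_mT+1$ oracle calls. Since $T\ge1$ by \eqref{eq:lowc}, we obtain
$T\ge c_3L\Delta v_s/(2\epsilon^4)$. Together with \eqref{eq:lowc}, this
proves \eqref{eq:low}.

\end{document}
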